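# How Close to Minimax a Single Estimate of a Finite Distribution Can Be for All Bregman Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rule turns a sample of size $n$ from an unknown distribution on $m$ letters into a guess for that distribution. Braess, Forster, Sauer and Simon bounded the cost of such rules under Kullback-Leibler distance and pointed to the Bernstein polynomials $B_nH$ of the entropy $H$. We determine how far these results extend when $H$ is any continuous concave function and the error is measured by its Bregman distance. First, for $n\ge m$ and $1/m\le\beta\le1$, the cost of the add-$\beta$ rule is $O(m\beta+(\ln m)/\beta)\cdot\|H-B_nH\|_\infty$. Second, for all $m$ and $n$, even a method designed for $H$ has cost at least $\|H-B_nH\|_\infty/1680$. Third, for $n\ge m$, the smallest factor within which one rule can be minimax for all $H$ at once is $\Theta(\sqrt{m\ln m})$. This order is attained at $\beta=\sqrt{(\ln m)/m}$, whereas every rule with Kullback-Leibler cost $O(m/n)$ loses a factor $\Omega(m)$ for some $H$.

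## 1 Introduction

We study the estimation of an unknown distribution $x$ over $m$ letters from $n$ independent observations. A rule produces a guess for $x$, and its cost is the worst-case expected distance between $x$ and the guess. If the guess is used to design a code, the appropriate distance is the Kullback-Leibler divergence.

A guess may also be handed to someone who wants to place a bet or make some other decision. Each decision problem has its own concave "entropy" $H(x)$, the least expected loss when $x$ is known. The extra loss from acting on the guess is the Bregman distance of $H$; see [4]. We ask how small the cost can be for a given $H$, and how well a single rule can serve all $H$.

For Kullback-Leibler distance and fixed $m$, Krichevskiy [7] proved the asymptotic lower bound $(m-1)/(2n)$. Braess, Forster, Sauer and Simon [1] added the following:

1. The add-one rule has cost $\ln(1+(m-1)/(n+1))$. The case $m=2$ is from [3].
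2. The uniform prior gives a non-asymptotic lower bound. Its Bayes error is a discrete average of the entropy minus a continuous one.
3. The slack in their analysis of the add-one rule is the error of the Bernstein approximation to the entropy.

Braess and Sauer [2] developed the last observation into a proof that Krichevskiy's bound is attained.

Other distances have mostly been treated one at a time, and they lead to different rules [5]. Painsky and Wornell [11] bound certain smooth Bregman distances by the Kullback-Leibler divergence. Work on U-calibration [6, 9] gives one on-line forecaster for all bounded proper losses, with optimal worst-case regret $\Theta(\sqrt{mn})$ over $n$ rounds. That is one common bound for a class of losses. We compare the rule, for each loss, with the minimax cost of that particular loss.

The closest predecessor of our general lower bound is the converse lemma of Shalev-Shwartz, Shamir, Srebro and Sridharan [14]. For losses bounded by one, it bounds $\|H-B_nH\|_\infty$ by twice the minimax cost at a smaller sample size $r$, plus $O(n^{-1/2}+r^2/n)$. It therefore needs $r\ll\sqrt n$. On finite alphabets, uniformly in their size, we obtain a bound at the same sample size, with no additive term and no boundedness assumption.

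*Structure of the paper:* Section 2 fixes the notation and collects facts on Bernstein polynomials of concave functions. Section 3 bounds the cost of the add-$\beta$ rule by a multiple of the Bernstein error. Section 4 shows that this error is, up to an absolute constant, a lower bound for every method. Section 5 shows that for $n\ge m$ the resulting factor $\sqrt{m\ln m}$ cannot be improved by any rule that is independent of $H$.

*A convention on constants:* All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute. They do not depend on $m$, $n$, $\beta$ or $H$.

## 2 Notations and Basic Facts

Let $m\ge2$ and $n\ge1$. We write $\mathcal X_m$ for the probability simplex, $e_i$ for its corners, and $\mathcal K_{m,n}$ for the set of frequency vectors of words of length $n$. The $\ell_1$-norm of $z$ is $|z|$. Inequalities between vectors hold coordinatewise.

An *entropy* is a continuous concave function $H$ on $\mathcal X_m$ that is not affine. We extend it to a concave function on $\mathbb R_+^m$ by $H(z)=|z|H(z/|z|)$ and $H(0)=0$. An *action* is a vector $a\in\mathbb R^m$ of losses such that $\langle a,z\rangle\ge H(z)$ for all $z\ge0$. It *supports* $H$ at $q$ if equality holds at $q$. Every $q$ with positive coordinates has a supporting action $a_q$. The *Bregman distance* is
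$$\mathrm D_H(x\|q)=\langle a_q,x\rangle-H(x).$$
If several actions support $H$ at $q$, fix any one; our results hold for every choice. If there is none, the distance is infinite.

A *rule* is a map $Q:\mathcal K_{m,n}\to\mathcal X_m$. The add-$\beta$ rule is $Q_i^\beta(k)=(k_i+\beta)/(n+m\beta)$. With $k$ multinomial with parameters $n$ and $x$, the *cost* of $Q$ and the *minimax cost* are
$$C_n^Q(H)=\sup_x\mathbb E\,\mathrm D_H(x\|Q(k)),\qquad C_n(H)=\inf_{a(\cdot)}\sup_x\mathbb E\big[\langle a(k),x\rangle-H(x)\big].$$
The infimum ranges over all maps from $\mathcal K_{m,n}$ to actions. The actions form a convex set and $k$ is sufficient. Hence $C_n^Q(H)\ge C_n(H)$ also holds for rules that are randomized or use the order of the letters. For Shannon's entropy, actions are code lengths satisfying Kraft's inequality, and we recover the problem of [1].

The Bernstein polynomial of $H$ is $B_nH(x)=\mathbb E\,H(k/n)$. Put
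$$\delta_n(x)=H(x)-B_nH(x)\ge0,\qquad \Delta_n=\Delta_n(H)=\max_x\delta_n(x),\qquad \Gamma=n\Delta_n .$$

*Samples with unequal weights:* Fix $x$, and let $Z_1,Z_2,\dots$ be independent letters with distribution $x$. For a finite vector $w\ge0$ with $|w|\le1$, define
$$F(w)=H(x)-\mathbb E\,H\Big(x+\sum_jw_j(e_{Z_j}-x)\Big). \tag{1}$$

**Lemma 1.** *$F$ is symmetric, convex and nondecreasing in each coordinate, and $F(0)=0$. If $|w|=1$ and $w$ has at most $r$ nonzero entries, then $F(w)\ge\delta_r(x)$.*

*Proof.* Symmetry and convexity are clear. By Jensen's inequality over $Z_j$, the convex function $w_j\mapsto F(w)$ is minimal at $0$, so it is nondecreasing. For the last claim, average $w$ over the permutations of $r$ coordinates containing its support. This gives $F(w)\ge F(1/r,\dots,1/r)=\delta_r(x)$. ∎

*Changing the sample size:* The Bernstein error cannot decrease much faster than $1/n$, whatever the dimension.

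**Lemma 2.** *For all $r,n\ge1$, we have $r\Delta_r\le\max(14n,r)\,\Delta_n$.*

*Proof.* For $r\ge n$, Lemma 1 gives $\Delta_r\le\Delta_n$. Let $r<n$ and $j=\lceil6n/r\rceil\le7n/r$.

Consider $j$ generations of $n$ letters each. The first is $Z_1,\dots,Z_n$, and each member of a later generation copies a uniformly chosen member of the preceding one. The empirical distribution of generation $j$ is $\sum_lw_le_{Z_l}$, where $w$ is independent of the $Z_l$. Each generation lowers the expected entropy by at most $\Delta_n$, so $\mathbb EF(w)\le j\Delta_n$.

Let $\alpha_t$ be the number of ancestors of the last generation $t$ steps back. Then $\alpha_0=n$, and $w$ has $\alpha_{j-1}$ nonzero entries. For $\alpha\le n$,
$$\mathbb E[\alpha_{t+1}\mid\alpha_t=\alpha]=n\big(1-(1-1/n)^\alpha\big)\le\alpha-\frac1n\binom\alpha2+\frac1{n^2}\binom\alpha3\le\alpha-\frac{(\alpha-1)^2}{3n}.$$
Thus $u_t=\mathbb E\alpha_t-1$ satisfies $u_{t+1}\le u_t-u_t^2/(3n)$. Taking reciprocals gives $u_t\le3n/(t+1)$, and so $u_{j-1}\le r/2$. By Markov's inequality, $\alpha_{j-1}\le r$ with probability at least $1/2$. Lemma 1 now yields $\delta_r(x)/2\le j\Delta_n$. ∎

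Since $H$ is not affine, $\Delta_1>0$. By Lemma 2, $\Delta_n>0$ for all $n$.

*Deficits of random vectors:* For a random vector $Y\ge0$, put $\operatorname{def}(Y)=H(\mathbb EY)-\mathbb EH(Y)$.

**Lemma 3.** *Let $c>0$.*

(a) *If $Y$ is the sum of $N\le n$ i.i.d. nonnegative vectors of norm at most $c$, then $\operatorname{def}(Y)\le14c\,\Gamma$.*

(b) *If the $Y_i/c$ are independent Poisson variables, then $\operatorname{def}(Y)\le(14c+|\mathbb EY|/n)\,\Gamma$.*

*Proof.* We may assume $\mathbb EY\ne0$. In (a), replace each summand $U$ by $ce_i$ with conditional probability $U_i/c$, and by $0$ with the remaining probability. This preserves the mean and, by Jensen's inequality, does not decrease the deficit.

In both cases, $Y$ is now $c$ times the frequency vector of $M$ independent letters with distribution $p=\mathbb EY/|\mathbb EY|$, where $M$ is independent of the letters. The value $M=0$ contributes nothing, and Lemma 2 gives
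$$\operatorname{def}(Y)=c\,\mathbb E[M\delta_M(p)]\le c\,\Delta_n\,\mathbb E\max(14n,M).$$
In (a) we have $M\le n$, and in (b) we have $c\,\mathbb EM=|\mathbb EY|$. ∎

For $y$ with positive coordinates, let $g_y(z)=\langle a_y,z\rangle-H(z)$. This function is convex and nonnegative, and it vanishes at $y$. Moreover,
$$\mathbb E\,g_y(Y)=g_y(\mathbb EY)+\operatorname{def}(Y). \tag{2}$$

## 3 The Cost of the Add-β Rule for an Arbitrary Entropy

**Theorem 1.** *Let $n\ge m$ and $1/m\le\beta\le1$. For every entropy $H$,*
$$C_n^{Q^\beta}(H)=O\Big(m\beta+\frac{\ln m}{\beta}\Big)\,\Delta_n(H).$$

The term $m\beta$ accounts for the total mass added by the rule. The term $(\ln m)/\beta$ accounts for letters with expected frequency up to about $\ln m$, some of which may be missing from the sample.

Since $H$ need not be smooth, we cannot expand it. Instead we compare each perturbation that occurs with a sampling fluctuation. In the next two lemmas, $y$ has positive coordinates and $|y|\le2n$.

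**Lemma 4.** *If $-y\le v\le Ry$ with $R\ge1$, then $g_y(y+v)=O\big(R(1+|v|)\Gamma\big)$.*

**Lemma 5.** *There is an absolute constant $c_0\ge1$ with the following property. Let $V$ have independent symmetric coordinates, with $V_i=0$ whenever $y_i<4c_0$. Suppose that $|V_i|\le y_i/2$ and $\Pr(V_i>t)\le e^{-t^2/(64y_i)}$ for all $i$ and $t\ge0$. Then $\mathbb E\,g_y(y+V)=O(\Gamma)$.*

### 3.1 Proof of Lemma 4

We first show that, if $z$ has positive coordinates and $z\pm u\ge0$, then
$$2H(z)-H(z+u)-H(z-u)\le28e\,(|z|/n+2|u|)\,\Gamma. \tag{3}$$
Let $\bar u_i=|u_i|$. Let $U$ be $(z-\bar u)/n$ plus a random vector that equals $\bar u+u$ or $\bar u-u$ with probability $1/(2n)$ each, and $0$ otherwise. Then $U\ge0$ and $|U|\le|z|/n+2|u|$.

The sum $Y$ of $n$ independent copies of $U$ has mean $z$. With probability $(1-1/n)^{n-1}\ge1/e$, exactly one copy uses one of the first two alternatives. In that case $Y$ is equally likely to be $z+u$ or $z-u$. Since $g_z\ge0$, we get
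$$\operatorname{def}(Y)=\mathbb E\,g_z(Y)\ge\frac{g_z(z+u)+g_z(z-u)}{2e}.$$
The numerator is the left side of (3), so (3) follows from Lemma 3(a).

Put $\varphi(t)=g_y(y+tv)$ and $K=28e(2+3|v|)\Gamma$. Choose $j\ge0$ with $R\le2^j<2R$. Applying (3) with $z=y$ and $u=2^{-j}v$ gives $\varphi(2^{-j})\le K$. For $t\le1/2$, applying it with $z=y+tv$ and $u=tv$ gives $\varphi(2t)\le2\varphi(t)+K$. After $j$ doublings, $\varphi(1)\le2^{j+1}K\le4RK$. ∎

### 3.2 Proof of Lemma 5

Write $A\preceq B$ if $\mathbb E\psi(A)\le\mathbb E\psi(B)$ for all convex $\psi$. For symmetric variables it suffices to check $\psi(s)=(s-t)_+$ with $t\ge0$.

We use the standard lower bound for binomial tails, a consequence of Stirling's formula. There is an absolute $c_1$ such that independent random signs satisfy
$$\Pr(\varepsilon_1+\dots+\varepsilon_r\ge s)\ge c_1^{-1}e^{-c_1s^2/r}\qquad(0\le s\le r).$$
Choose $c_0\ge\max(1,128c_1)$ so large that $\sqrt{c_0}\,c_1^{-1}e^{-2c_1}\ge8$.

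Fix $i$ with $y_i\ge4c_0$. Put $r=\lfloor y_i/c_0\rfloor\ge4$ and $\gamma=y_i/r\in[c_0,2c_0]$. Let $G=\gamma(\varepsilon_1+\dots+\varepsilon_r)$, which has variance $\sigma^2=\gamma y_i\ge c_0y_i$. For $0\le t\le y_i/2$ we have $(t+\sigma)/\gamma\le r$, and hence
$$\mathbb E(G-t)_+\ge\sigma\Pr(G\ge t+\sigma)\ge\frac{\sigma}{c_1}e^{-2c_1-2c_1t^2/\sigma^2}\ge8\sqrt{y_i}\,e^{-t^2/(64y_i)}\ge\mathbb E(V_i-t)_+ .$$
The last step integrates the tail bound for $V_i$. For $t>y_i/2$, we have $\mathbb E(V_i-t)_+=0$. Thus $V_i\preceq G$.

Now $y_i+G$ is a sum of independent variables with values in $[0,4c_0]$. In the order $\preceq$, each is below $4c_0$ times a Bernoulli variable of matching mean, and hence below $4c_0$ times a Poisson variable. Therefore $y_i+V_i\preceq Y_i$, where $Y_i/(4c_0)$ is Poisson and $\mathbb EY_i=y_i$. This is also true when $V_i=0$.

Take the $Y_i$ independent and replace one coordinate at a time. We obtain $\operatorname{def}(y+V)\le\operatorname{def}(Y)$. The claim follows from (2) and Lemma 3(b). ∎

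### 3.3 Proof of Theorem 1

Fix $x$, and put
$$\lambda=nx,\qquad b=(\beta,\dots,\beta),\qquad y=\lambda+b,\qquad \xi=k-\lambda,\qquad g=g_y .$$
Then $|y|\le2n$. Let $f=a_y-a_{Q^\beta(k)}$, a function of $k$. Since $Q^\beta(k)$ is proportional to $k+b$,
$$\langle f,z\rangle\le g(z)\quad\text{for all }z\ge0,\qquad\langle f,k+b\rangle=g(k+b)\ge0. \tag{4}$$
Using $\lambda=2y-(y+b)$, we get
$$n\,\mathrm D_H(x\|Q^\beta(k))=g(\lambda)-\langle f,\lambda\rangle\le g(y-b)+g(y+b)-2\langle f,y\rangle .$$
By Lemma 4, the first two terms on the right are $O(m\beta\,\Gamma)$. It remains to show that the finite number $\Xi=-\mathbb E\langle f,y\rangle$ is $O(\Gamma(\ln m)/\beta)$.

Put $\Lambda=1800\ln m+4c_0$. Call letter $i$ *light* if $\lambda_i\le\Lambda$, and *heavy* otherwise. A subscript $\mathrm L$ or $\mathrm H$ keeps the light or heavy coordinates of a vector and sets the others to zero. By (4),
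$$\Xi\le\mathbb E\langle f,k+b-y\rangle=\mathbb E\langle f,\xi_{\rm L}\rangle+\mathbb E\langle f,\xi_{\rm H}\rangle. \tag{5}$$

*The light letters:* Let $w_1,\dots,w_n$ be the sample and $\tau=\beta/\Lambda$. The vector $k+b+\tau\xi_{\rm L}$ has mean $y$. It is the sum of the $n$ i.i.d. vectors
$$\big(1+\tau\mathbf 1\{w_t\text{ is light}\}\big)e_{w_t}+(b-\tau\lambda_{\rm L})/n,$$
which are nonnegative and have norm at most $3$. By (4), (2) and Lemma 3(a),
$$\mathbb E\langle f,\xi_{\rm L}\rangle\le\tau^{-1}\,\mathbb E\,g(k+b+\tau\xi_{\rm L})\le42\,\Lambda\Gamma/\beta. \tag{6}$$

*The heavy letters:* We use symmetrization (cf. [8]). Let $w'$ be an independent copy of the sample, and let $\varepsilon_1,\dots,\varepsilon_n$ be independent signs. Put $u_t=w_t$ if $\varepsilon_t=1$, and $u_t=w'_t$ otherwise. The word $u$ is distributed like $w$ and is independent of the signs.

Let $T$ be the frequency vector of $u$, and let $S=\sum_t\varepsilon_te_{u_t}$. Then $\mathbb E[S\mid w]=\xi/2$. Given $u$, the $S_i$ are independent sums of $T_i$ signs.

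For heavy $i$, let $E_i$ be the event that $T_i>2\lambda_i$ or $|S_i|>\lambda_i/8$. The Chernoff and Hoeffding bounds give $\Pr(E_i)\le3e^{-\lambda_i/256}$. Put $V_i=4S_i$ if $i$ is heavy and $E_i$ does not occur, and $V_i=0$ otherwise. Given $u$, Hoeffding's bound shows that $V$ satisfies the assumptions of Lemma 5. By (4), $\langle f,V\rangle\le g(y+V)-\langle f,y\rangle$. Therefore
$$\mathbb E\langle f,\xi_{\rm H}\rangle=2\,\mathbb E\langle f,S_{\rm H}\rangle\le\frac\Xi2+O(\Gamma)+2\sum_{i\text{ heavy}}\mathbb E\big[|f_i|\,T_i\mathbf 1_{E_i}\big]. \tag{7}$$

*The exceptional events:* Fix a heavy $i$ and put $Y^\pm=k+b\pm\beta e_i\ge0$. By (4),
$$\beta|f_i|\le g(Y^+)+g(Y^-).$$
Let $\mathcal G$ be generated by the signs, $w'$, and the positions of letter $i$ in $w$. It determines $k_i$, $T_i$ and $E_i$.

Given $\mathcal G$, the vector $Y^\pm$ is a fixed nonnegative vector of norm at most $3n$ plus $n-k_i$ i.i.d. unit vectors. If $k_i<n$, spread the fixed vector evenly over these summands. Their norm is then at most $1+3n/(n-k_i)\le4(1+k_i)$. So the conditional deficit is $O((1+k_i)\Gamma)$ by Lemma 3(a). If $k_i=n$, it is zero.

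The conditional mean of $Y^\pm$ is $y+v$ with $|v|\le2|k_i-\lambda_i|+1$. Lemma 4 applies with $R=1+|v|/\beta$. Together with (2), this gives
$$\mathbb E\big[|f_i|\bigm|\mathcal G\big]=O\big(\beta^{-2}(1+k_i+\lambda_i)^2\,\Gamma\big).$$
Both $k_i$ and $T_i$ are binomial with mean $\lambda_i\ge1$, so their sixth moments are $O(\lambda_i^6)$. By the Cauchy-Schwarz inequality, $\beta\ge1/m$ and $\lambda_i>1800\ln m$,
$$\mathbb E\big[|f_i|\,T_i\mathbf 1_{E_i}\big]=O\big(m^2\lambda_i^3e^{-\lambda_i/512}\,\Gamma\big)=O\big(m^2e^{-\lambda_i/600}\,\Gamma\big)=O(\Gamma/m).$$

The sum in (7) is thus $O(\Gamma)$. Combining (5), (6) and (7) gives $\Xi\le84\Lambda\Gamma/\beta+O(\Gamma)$, as required. ∎

## 4 A Lower Bound for Every Entropy

The Bernstein error is also an obstacle to learning, and in this direction the alphabet size plays no role.

**Theorem 2.** *For all $m\ge2$, all $n\ge1$ and every entropy $H$,*
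$$C_n(H)\ge\frac{\Delta_{40n}(H)}3\ge\frac{\Delta_n(H)}{1680}.$$

As in [1], we write a Bayes error as the difference between a discrete and a continuous average of $H$. The uniform prior on $\mathcal X_m$ may miss the region where $H$ is hard to approximate. We therefore put the uniform prior on the weights of $N=40n$ random letters, as in Rubin's Bayesian bootstrap [12].

The two averages are compared through the following coupling, in which $h_r=\sum_{j\le r}1/j$.

**Lemma 6.** *There are random vectors $W'$, uniform on $\mathcal X_N$, and $\kappa'$, uniform on $\mathcal K_{N,n}$, such that*
$$\mathbb E[W'\mid\kappa']\ge\frac{h_{n+N}-h_n}{N}\,\kappa' .$$

Theorems 1 and 2 together determine the order of the minimax cost on every fixed alphabet.

**Corollary 1.** *For $n\ge m$ and every entropy $H$,*
$$\Delta_n(H)/1680\le C_n(H)\le O(\sqrt{m\ln m})\,\Delta_n(H).$$

For $m=2$ this can be made explicit. Regard $H$ as a function on $[0,1]$. Let $\omega(H,t)$ be the supremum of $|H(p-s)-2H(p)+H(p+s)|$ over all $p,s$ with $0\le s\le t\sqrt{p(1-p)}$ and $p\pm s\in[0,1]$. Totik [15] proved that $\|H-B_nH\|_\infty=\Theta(\omega(H,n^{-1/2}))$ for every continuous $H$. Hence every entropy on two letters satisfies $C_n(H)=\Theta(\omega(H,n^{-1/2}))$ for $n\ge2$. By Theorem 1, the add-one rule attains this order.

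### 4.1 Proof of Lemma 6

We allocate $n$ seats by d'Hondt's method to parties with uniformly distributed vote shares, a model familiar from the study of apportionment [13].

Let $\eta_1,\dots,\eta_N$ be independent standard exponential variables. Then $W'=\eta/|\eta|$ is uniform on $\mathcal X_N$ and independent of $|\eta|$. The quotients $\eta_j/l$ with $1\le j\le N$ and $l\ge1$ are almost surely distinct. Let $\theta$ be the $(n+1)$-st largest, and let $\kappa'_j$ be the number of $l$ with $\eta_j/l>\theta$. Then $\kappa'\in\mathcal K_{N,n}$ is a function of $W'$, and $\eta\ge\theta\kappa'$.

We have $\kappa'=k$ and $\theta=t$ precisely when $\eta_j=(k_j+1)t$ for one index $j$ and $k_lt<\eta_l<(k_l+1)t$ for all other indices $l$. The joint density of $(\kappa',\theta)$ is therefore
$$\sum_j(k_j+1)e^{-(k_j+1)t}\prod_{l\ne j}e^{-k_lt}(1-e^{-t})=(n+N)\,e^{-(n+1)t}(1-e^{-t})^{N-1}.$$
This does not depend on $k$. So $\kappa'$ is uniform and independent of $\theta$. Also $e^{-\theta}$ has the Beta$(n+1,N)$ distribution, whence $\mathbb E\theta=h_{n+N}-h_n$. Finally,
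$$N\,\mathbb E[W'\mid\kappa']=\mathbb E[\eta\mid\kappa']\ge\kappa'\,\mathbb E\theta .\qquad∎$$

### 4.2 Proof of Theorem 2

Fix $x$, let $N=40n$, and let $F$ be given by (1). Take $W$ uniform on $\mathcal X_N$ and independent of $Z_1,\dots,Z_N$. Our prior is the law of
$$X=\sum_{j=1}^NW_je_{Z_j}.$$
To sample from $X$, draw $n$ indices according to $W$. If $\kappa$ is their frequency vector, then $k=\sum_j\kappa_je_{Z_j}$. As always for the uniform prior, $\kappa$ is uniform on $\mathcal K_{N,n}$ and $\mathbb E[W_j\mid\kappa]=(\kappa_j+1)/(n+N)$.

Reveal $\kappa$ and all $Z_j$ with $\kappa_j>0$. This information determines $k$. The conditional mean of $X$ is then
$$\bar X=x+\sum_jv_j(e_{Z_j}-x),\qquad v_j=\frac{\kappa_j+1}{n+N}\,\mathbf 1\{\kappa_j>0\}\le\frac{2\kappa_j}N .$$
Any choice of actions satisfies $\mathbb E\langle a(k),X\rangle=\mathbb E\langle a(k),\bar X\rangle\ge\mathbb EH(\bar X)$. Hence
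$$C_n(H)\ge\mathbb EH(\bar X)-\mathbb EH(X)=\mathbb EF(W)-\mathbb EF(v). \tag{8}$$

The right side depends only on the separate laws of $W$ and $\kappa$, so we may use the coupling of Lemma 6. We have $h_{41n}-h_n\ge\ln\frac{41n+1}{n+1}\ge\ln21>3$. By Lemma 1 and Jensen's inequality,
$$\mathbb EF(v)\le\mathbb EF(2\kappa'/N)\le\tfrac23\,\mathbb EF(3\kappa'/N)\le\tfrac23\,\mathbb EF\big(\mathbb E[W'\mid\kappa']\big)\le\tfrac23\,\mathbb EF(W).$$
Thus (8) and Lemma 1 give $C_n(H)\ge\mathbb EF(W)/3\ge\delta_N(x)/3$. Maximizing over $x$ proves the first inequality. The second follows from Lemma 2, which gives $\Delta_n\le560\,\Delta_{40n}$. ∎

## 5 One Rule for All Entropies?

Define the *price* of a rule by
$$\rho(Q)=\sup_H\frac{C_n^Q(H)}{C_n(H)}\ge1,$$
where $H$ ranges over all entropies on $\mathcal X_m$. The supremum is taken for fixed $m$ and $n$, so the worst $H$ may depend on both. In this section, rules may be randomized and may use the order of the letters.

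**Theorem 3.** *Let $n\ge m$. Every rule satisfies $\rho(Q)\ge\sqrt{m\ln m}/18$. For $1/m\le\beta\le1$,*
$$\rho(Q^\beta)=\Theta\Big(m\beta+\frac{\ln m}\beta\Big).$$
*Consequently $\inf_Q\rho(Q)=\Theta(\sqrt{m\ln m})$, and the add-$\beta$ rule with $\beta=\sqrt{(\ln m)/m}$ attains this order.*

In particular, the add-one and add-half rules have price $\Theta(m)$. No modification can lower this order while keeping the Kullback-Leibler cost of order $m/n$.

**Theorem 4.** *Let $n\ge m$. If the Kullback-Leibler cost of $Q$ is at most $Km/n$, then $\rho(Q)\ge m\,e^{-32K}/175$.*

Both proofs hide the support of $x$ at random, a device also used in lower bounds for sparse distributions (see, e.g., [10]). Write $\rho=\rho(Q)$, which we may assume finite. We use the fact that an action $a$ supporting $H$ at $q$ satisfies
$$\langle a,x\rangle\ge H(q)+\frac{d}{dt}H\big(q+t(x-q)\big)\Big|_{t=0+}. \tag{9}$$

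*The mass given to unseen letters:* Let $m\ge4$, $1\le s\le m/4$ and $0<p\le1/s$. For $A\subset\{1,\dots,m-1\}$ with $|A|=s$, let $x^A$ give probability $p$ to each letter of $A$ and the rest to letter $m$. Put $A'=\{1,\dots,m-1\}\setminus A$.

Let $H_A(x)$ be the binary Shannon entropy of $x(A')$. The add-one rule for the two merged letters shows that $C_n(H_A)\le\ln(1+1/(n+1))\le1/n$, by [1, 3]. By (9),
$$\mathrm D_{H_A}(x^A\|q)\ge-\ln(1-q(A'))\ge q(A').$$
Hence, under $x^A$,
$$\mathbb E\,Q(A')\le\rho/n. \tag{10}$$

Now choose $A$ uniformly at random. Let $U$ be the set of letters below $m$ that are missing from the sample, and let $J=|A\cap U|$. The sample determines $U$ and $J$. Given the sample and the guess, $A\cap U$ is a uniform $J$-subset of $U$.

We have $|U|\ge m-1-s\ge m/2\ge2J$. So each letter of $U$ lies in $A'$ with conditional probability at least $1/2$, and (10) gives
$$\mathbb E\,Q(U)\le2\rho/n. \tag{11}$$

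*Proof of Theorem 3.* For $m<64$, both lower bounds follow from $\rho\ge1$. Let $m\ge64$ and $s=\lceil\sqrt m\rceil$, and define $p$ by $(1-p)^n=1/s$. Then
$$\frac{\ln m}4\le np\le\ln s,\qquad s\le\frac m4,\qquad sp\le1 .$$
Moreover, $\mathbb EJ=1$ and $\mathbb E[J(J-1)]=s(s-1)(1-2p)^n\le1$. It follows that $\Pr(J\ge1)\ge(\mathbb EJ)^2/\mathbb EJ^2\ge1/2$.

For $M>0$, consider the entropy
$$G_A(x)=\min\Big(1,\ M\min_{i\in A}x_i\Big).$$
It belongs to a user who may either pay $1$, or name a letter of $A$ and pay $M$ if that letter occurs next. Always paying $1$ shows that $C_n(G_A)\le1$. On the other hand, (9) gives
$$\mathrm D_{G_A}(x^A\|q)\ge Mp-1\qquad\text{whenever }\min_{i\in A}q_i<1/M. \tag{12}$$

On the event $J\ge1$, bound $\min_{i\in A}Q_i$ by the average of $Q_i$ over $A\cap U$. Given the sample and the guess, this average has mean $Q(U)/|U|\le2Q(U)/m$. By (11),
$$\mathbb E\Big[\mathbf 1\{J\ge1\}\min_{i\in A}Q_i\Big]\le\frac{4\rho}{mn}.$$
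Take $M=mn/(16\rho)$. By Markov's inequality, $\min_{i\in A}Q_i<1/M$ with probability at least $1/2-1/4$. The same holds for some fixed $A$, and then (12) yields $\rho\ge(Mp-1)/4$. Therefore
$$5\rho\ge4\rho+1\ge Mp\ge\frac{m\ln m}{64\rho}.$$
Thus $\rho^2\ge m\ln m/320$, which proves the first claim.

For $Q^\beta$, the upper bound follows from Theorems 1 and 2. The argument for (10) also applies to $A=\emptyset$ and $x=e_m$, where it gives
$$\rho\ge\frac{n(m-1)\beta}{n+m\beta}\ge\frac{m\beta}4 .$$
Next use $G_A$ with $M=n/\beta$. The condition in (12) holds whenever $J\ge1$, so $\rho\ge(np/\beta-1)/2$. This gives $3\rho\ge(\ln m)/(4\beta)$. ∎

*Proof of Theorem 4.* For $m<4$ the claim follows from $\rho\ge1$. Otherwise take $s=\lfloor m/4\rfloor$ and $p=1/n$. Then $\nu=\mathbb EJ=s(1-1/n)^n\ge m/32$.

The Kullback-Leibler divergence is the sum of the nonnegative terms $x_i\ln(x_i/Q_i)-x_i+Q_i$. Keep only those with $i\in A\cap U$. The log-sum inequality and (11) give
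$$\frac{Km}n\ge\mathbb E\sum_{i\in A\cap U}p\ln\frac p{eQ_i}\ge\nu p\ln\frac{\nu p}{e\,\mathbb EQ(U)}\ge\frac\nu n\ln\frac\nu{2e\rho}.$$
Hence $\rho\ge\frac{\nu}{2e}e^{-Km/\nu}\ge\frac m{64e}e^{-32K}$. ∎

*The dependence on $K$:* The exponential decay in Theorem 4 is unavoidable. By inequality (10) of [1], the expected Kullback-Leibler distance of a rule is at most
$$\mathbb E\sum_{i:k_i>0}\frac{k_i}{n+1}\ln\frac{k_i/(n+1)}{Q_i(k-e_i)},$$
where $k$ now comes from a sample of size $n+1$. For $r\ge1$ and $\beta\le1$, Bernoulli's inequality gives $r\ln\frac r{r-1+\beta}\le\ln\frac1\beta$. So $Q^\beta$ has Kullback-Leibler cost at most $m(\beta+\ln(1/\beta))/n$.

For $K\ge1$ and $\beta=e^{1-K}$, this cost is at most $Km/n$. By Theorem 3, the price is $O(me^{-K})$ as long as $n\ge m$ and $\beta\ge\sqrt{(\ln m)/m}$.

*Methods that depend on $H$:* Theorem 3 shows that the factor $\sqrt{m\ln m}$ in Corollary 1 is optimal in order when one rule must serve all entropies. We have not determined the best factor for methods designed for a given $H$.
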